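# Statistical Inference for Differentially Private Stochastic Gradient Descent with Arbitrary Losses in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit theory of Differentially Private Stochastic Gradient Descent (DP-SGD) has been developed for smooth, strongly convex problems of fixed dimension. There, the variance due to the data is $K$ times the variance due to minibatch sampling, where $K$ is the number of epochs. We prove that privacy noise turns this identity into an inequality valid for every problem. For any loss, any dimension and any function of the trajectory, the variance over datasets is at most essentially $K(e^{\mu^2}-1)/\mu^2$ times the variance over random seeds, where $\mu$ is the privacy parameter of the run. Without privacy noise, the best possible factor is $e^K-1$. For bounded $K$, we further show that the Gaussian limit of the convex theory is the least favorable distribution, and we locate the noise level at which this stops being true. These results give a confidence interval for the median output of DP-SGD that is asymptotically valid at a fixed privacy budget with no assumption on the model. Under stability conditions on the algorithm's own fluctuations, they also justify a Wald interval and the random scaling interval when $K\to\infty$.

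## 1 Introduction

DP-SGD is the standard method for fitting a model to sensitive records $\mathcal D=(z_1,\dots,z_n)$ (Abadi et al., 2016). At step $t$, it draws a random minibatch $I_t$ of expected size $m$ and updates

$$\theta^{(t)}=\theta^{(t-1)}-\frac{\eta_t}{m}\Big\{\sum_{i\in I_t}\mathrm{clip}\big(\nabla l(z_i;\theta^{(t-1)})\big)+\text{Gaussian noise}\Big\}.\tag{1.1}$$

After $T$ steps, each record has been used $K=mT/n$ times on average. The output depends on the data and on the *seed*, by which we mean the initialization, the minibatches and the noise. An analyst can observe variation over seeds by running the algorithm again. Statistical inference concerns variation over datasets, which cannot be observed in this way.

For convex problems, the two are linked. Building on Polyak and Juditsky (1992), Chen et al. (2020) and Lee et al. (2022), Xia et al. (2025) showed that the averaged iterate has a Gaussian limit with statistical, sampling and privacy components. The first variance is exactly $K$ times the second, and their random scaling interval rests on this ratio. Chen et al. (2026) obtained a corresponding decomposition for decentralized DP-SGD. Other private confidence regions for convex optimization appear in Avella-Medina et al. (2023) and Pandey et al. (2026). These analyses linearize around a unique minimizer. Xia et al. (2025) list non-smooth losses, zeroth-order methods, non-convex losses and high dimension as open directions.

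Without convexity, we know of two general bounds on the ratio of the variance over datasets to the variance over seeds. The first treats SGD as a bagged algorithm that leaves a fraction $e^{-K}$ of the records unread, and gives $e^K-1$ (Hoeffding, 1948; Soloff et al., 2024). Cho and Awan (2026) use the same unread records to study the stability of DP-SGD. The Gaussian comparison of Mossel et al. (2010) for low-influence functions, the nearest relative of our Theorem 2, is also governed by this fraction. The second bound combines privacy with the inequality of Efron and Stein (1981), and gives $n(e^{\mu^2}-1)$. Both are far from $K$. For $n=10^6$, $m=10^4$, noise multiplier $1$ and $K=20$, they are about $5\times10^8$ and $4\times10^5$. The bound proved below is less than $25$.

### 1.1 Contributions

1. We prove a finite-sample inequality between the statistical, sampling and privacy variances of any function of a DP-SGD trajectory (Theorem 1). Its leading factor $K$ is optimal, and an exponential dependence on $\mu^2$ is unavoidable.

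2. We show that fluctuations over datasets are dominated in distribution by the Gaussian law of the convex theory (Theorems 2 and 3). For bounded $K$, this holds for every problem when the noise multiplier is above $(2\log T)^{-1/2}$ by a constant factor. It fails when the multiplier is below that level by a constant factor (Proposition 1).

3. We obtain three confidence intervals that use neither convexity nor a restriction on the dimension. A percentile interval needs no assumption on the model (Theorem 4). A Wald interval from paired runs removes the over-coverage caused by privacy noise, without releasing a Hessian (Theorem 5). The random scaling interval of Xia et al. (2025) remains valid under a functional central limit theorem *conditional on the data* (Theorem 6).

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. The variable $Z$ is standard normal, with distribution function $\Phi$, and $u_\alpha=\Phi^{-1}(1-\alpha/2)$. The dataset without record $i$ is $\mathcal D_{-i}$. For a function $F$ of datasets, $\nabla F(\mathcal D)$ is the vector with entries $\nabla_iF=F(\mathcal D)-F(\mathcal D_{-i})$.

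The records are independent but need not be identically distributed. In limit statements, the distributions, the dimension, the loss and the tuning parameters may all depend on $n$. The conclusions are therefore uniform over problems. Proofs are in the Supplementary Material.

## 2 Variance over Datasets and over Seeds

We consider both standard sampling schemes, with rate $q=m/n\in(0,1)$ and $n\ge2$. Poisson subsampling includes each record independently with probability $q$, and we set $\Delta=1$. Simple random sampling without replacement (SRSWOR) draws $m$ records, and we set $\Delta=2$.

**Algorithm 1 (General DP-SGD).**

*Input:* data $\mathcal D$, number of steps $T$, rate $q$, noise multiplier $\sigma>0$, and measurable maps $g_t$ with values in the unit ball of $\mathbb R^d$.

1. Draw an initialization $y_0$ independently of the data.
2. For $t=1,\dots,T$, draw a fresh minibatch with inclusion indicators $B_{t,1},\dots,B_{t,n}$ and a fresh $\xi_t\sim N(0,\mathbf I_d)$. Release
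$$y_t=\sum_{i=1}^nB_{t,i}\,g_t(z_i;y_0,\dots,y_{t-1})+\Delta\sigma\xi_t .$$

*Output:* any real measurable function $f=f(y_0,\dots,y_T)$.

This covers (1.1) for every loss, whether or not clipping is active. It also covers momentum, adaptive step sizes and private zeroth-order methods. The output can be a coefficient, a prediction or a test error.

Let $K=qT$, let $B$ be the array of all indicators, and let $N_i=\sum_tB_{t,i}$. For square-integrable $f$, define

$$G(\mathcal D)=\mathbb E(f\mid\mathcal D),\qquad s^2(\mathcal D)=\operatorname{Var}(f\mid\mathcal D),\qquad s_{sam}^2(\mathcal D)=\operatorname{Var}\{\mathbb E(f\mid B,\mathcal D)\mid\mathcal D\}.$$

The variance of $f$ is the sum of

$$V_{stat}=\operatorname{Var}G,\qquad V_{sam}=\mathbb Es_{sam}^2,\qquad V_{priv}=\mathbb E(s^2-s_{sam}^2),$$

where the last term includes any effect of the initialization. The variance over seeds is $V_{seed}=V_{sam}+V_{priv}$.

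**Example 1.** Let the records be uniform on $\{-1,1\}$, use Poisson subsampling, and take $g_t(z)=z$ and $f=(nK)^{-1}\sum_{t\ge1}y_t$. Then $G$ is the sample mean, and

$$V_{stat}=\frac1n,\qquad V_{sam}=\frac{1-q}{nK},\qquad V_{priv}=\frac{\sigma^2}{m\,nK}.$$

Thus $V_{stat}\sim KV_{sam}$ as $q\to0$. If also $\sigma^2/m\to0$, then $V_{stat}\sim KV_{seed}$.

To measure privacy, let $\varrho=\exp\{Z/\sigma-1/(2\sigma^2)\}$ and put

$$\chi=\mathbb E\frac{q^2(\varrho-1)^2}{1-q+q\varrho}\le\frac{q^2(e^{1/\sigma^2}-1)}{1-q},\qquad \mu^2=T\chi .\tag{2.1}$$

Here $\chi$ is the chi-square divergence of $N(0,\sigma^2)$ from $(1-q)N(0,\sigma^2)+qN(1,\sigma^2)$. For fixed $\sigma$ and $q\to0$, we have $\mu^2\sim q^2T(e^{1/\sigma^2}-1)$. So $\mu$ agrees asymptotically with the Gaussian differential privacy (GDP) parameter of Poisson-subsampled DP-SGD (Bu et al., 2020). Finally, let

$$K_+=\frac{n}{n-1}\cdot\frac{K}{1-q},\qquad \kappa=K_+\,\frac{e^{\mu^2}-1}{\mu^2}.$$

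On $\mathcal D_{-i}$, the algorithm is run with the same $q$ under Poisson subsampling and with the same $m$ under SRSWOR.

**Theorem 1.** *For every instance of Algorithm 1 and every dataset with $s(\mathcal D)<\infty$,*

$$\|\nabla G\|\le\omega:=\min\Big\{\sqrt\kappa\,s,\ \ \sqrt{K_+}\,s_{sam}+\sqrt{\kappa-K_+}\,s\Big\},\qquad \|\nabla G\|_\infty\le\sqrt{e^{\mu^2}-1}\;s.\tag{2.2}$$

*Consequently, every square-integrable output satisfies*

$$V_{stat}\le\kappa V_{seed},\qquad \sqrt{V_{stat}}\le\sqrt{K_+V_{sam}}+\sqrt{(\kappa-K_+)V_{seed}}.\tag{2.3}$$

For small $q$ and $\mu$, we have $\kappa\approx K$ and $\kappa-K_+\approx K\mu^2/2$. Example 1 is then asymptotically the worst case over all losses and dimensions.

The bound on $\|\nabla G\|_\infty$ is the usual consequence of privacy. The new statement is the bound on $\|\nabla G\|$, which limits how many records can be influential at once. Its proof shows that the effect of deleting record $i$ is close to $\operatorname{Cov}(f,N_i\mid\mathcal D)$, the infinitesimal jackknife of Efron (2014). The approximation holds in Euclidean norm over all $n$ records, with an error that does not grow with $n$. Without noise, an algorithm can recognize a record it has already seen, and the approximation fails.

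Summing (2.3) over coordinates gives the following.

**Corollary 1.** *Let the output be square-integrable with values in a separable Hilbert space. Let $f,f'$ be independent runs on the same dataset, and let $f''$ be a run on an independent dataset with the same law. Then*

$$\mathbb E\|f-f''\|^2\le(1+\kappa)\,\mathbb E\|f-f'\|^2.$$

For example, classifiers trained on independent datasets disagree at most $1+\kappa$ times as often as classifiers trained with different seeds on one dataset. Jiang et al. (2022) compare these two rates empirically for non-private networks.

## 3 Limiting Distributions for DP-SGD

A variance bound gives only Chebyshev intervals. Normal quantiles require a comparison of distributions. An arbitrary output need not have a normal limit, so we use the dispersive order.

**Definition 1.** A sequence $X_n$ with values in $[-\infty,\infty]$ is *dominated by $N(0,\tau^2)$* if the distribution function $\Lambda$ of every subsequential weak limit satisfies

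$$\Lambda(x+r)\ge\Phi\big\{\Phi^{-1}(\Lambda(x))+r/\tau\big\}\qquad\text{for all }x\in\mathbb R,\ r>0.\tag{3.1}$$

Unless it is a point mass at $\pm\infty$, such a limit is the law of $h(Z)$ for a nondecreasing $\tau$-Lipschitz function $h$. If also $\mathbb P(X_n\le0)\ge1/2$ for all $n$, then $\Lambda(0)\ge1/2$, and the portmanteau theorem gives

$$\limsup_n\mathbb P(X_n\ge x)\le\Phi(-x/\tau),\qquad x>0.\tag{3.2}$$

The same bound holds for the lower tail if $\mathbb P(X_n\ge0)\ge1/2$.

**Assumption 1 (Noise).** As $n\to\infty$, we have $q\to0$ and $\liminf\sigma\sqrt{2\log(1/q)}>1$.

This concerns only parameters that the analyst chooses. It allows any fixed noise multiplier and any batch size $m=o(n)$. It implies $\mu^2=o(K)$ by Lemma A.1.

**Theorem 2.** *Suppose Assumption 1 holds and $K\to K_0\in(0,\infty)$. For any events $A_n$ determined by the trajectory $(y_0,\dots,y_T)$, the sequence*

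$$X_n=\Phi^{-1}\{\mathbb P(A_n\mid\mathcal D)\}$$

*is dominated by $N(0,K_0)$.*

Thus, on the probit scale, redrawing the *entire dataset* changes the probability of any prescribed event by only $O_p(\sqrt K)$.

The next theorem permits $K\to\infty$ at a fixed privacy budget. This includes the regime $T\asymp n^2$ of Xia et al. (2025). It requires the bound $\omega$ in (2.2), which involves only variation over seeds, to have a deterministic asymptotic upper bound.

**Theorem 3.** *Suppose Assumption 1 holds and $\mu=O(1)$. Let $v_n>0$ be constants such that $\mathbb E(\omega/v_n-1)_+\to0$ and $\sqrt K\,s=O_p(v_n)$. Then, for any constants $\theta_n$, the sequence $\{G(\mathcal D)-\theta_n\}/v_n$ is dominated by $N(0,1)$.*

The factor $K$, the exponential dependence on $\mu^2$ and the noise threshold are all necessary.

**Proposition 1.** *Consider Poisson subsampling with $n\to\infty$ and $q\to0$.*

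*(i) If $K\to K_0\in(0,\infty)$ and $\sigma^2/m\to0$, then Example 1 with $A_n=\{f>0\}$ has $X_n\overset d\to N(0,K_0)$.*

*(ii) For every sufficiently large $\mu_0$, there are instances with $\sigma=1$ and $\mu\to\mu_0$ for which $\liminf V_{stat}/(KV_{seed})\ge e^{\mu_0^2/7}$.*

*(iii) If $K\to K_0\in(0,\infty)$ and $\limsup\sigma\sqrt{2\log(1/q)}<1$, there are instances with $X_n\overset d\to N(0,e^{K_0}-1)$.*

The worst-case dispersion therefore jumps at $\sigma=(2\log T)^{-1/2}$. Ertan and van Dijk (2026) found the same noise level as a barrier to strong privacy for one epoch of DP-SGD.

## 4 Confidence Intervals for the DP-SGD Algorithm

In this generality, a risk minimizer may be undefined or out of the algorithm's reach. As in inference for random forests (Mentch and Hooker, 2016), our target $\theta_n$ is the center of the estimator over repeated datasets. It is a deterministic function of the population, the sample size and the algorithm. Section 5 shows that the intervals cover the usual parameter in regular problems.

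### 4.1 Percentile Intervals

Let $M(\mathcal D)$ be the smallest conditional median of $f$ given $\mathcal D$, and let $\theta_n$ be a median of $M(\mathcal D)$. Run Algorithm 1 independently $R$ times on $\mathcal D$, and sort the outputs as $f_{(1)}\le\dots\le f_{(R)}$. With $j=\lceil R\,\Phi(-u_\alpha\sqrt K)\rceil$, set

$$\mathrm{CI}^{per}_\alpha=[\,f_{(j)},\,f_{(R+1-j)}\,].$$

**Theorem 4.** *Suppose Assumption 1 holds, $K\to K_0\in(0,\infty)$ and $R\to\infty$. Then, for every output $f$,*

$$\liminf_n\mathbb P(\theta_n\in\mathrm{CI}^{per}_\alpha)\ge1-\alpha .$$

For $K=1$ and $\alpha=0.05$, the procedure is to restart DP-SGD after every epoch and report the 2.5% and 97.5% quantiles of the outputs.

The $R$ runs have the privacy accounting of one run with $RT$ steps. Under Poisson subsampling with fixed $\sigma$ and $q\sqrt{RT}\to c>0$, they are asymptotically $c(e^{1/\sigma^2}-1)^{1/2}$-GDP (Bu et al., 2020). Any fixed budget therefore allows $R\sim c^2/(qK)\to\infty$.

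The number of runs must grow exponentially in $K$. To see this, take Example 1 with $\sigma^2/m\to0$, and replace the output by $\operatorname{sign}(f)\mathbf 1\{\sqrt n|f|>\epsilon\}$. The target is eventually $0$. For fixed $K$ and $R$, all runs agree on a nonzero value with limiting probability

$$2\,\mathbb E\,\Phi\{\sqrt K(Z-\epsilon)\}^R\ge2\Phi(-x)\big[1-R\,\Phi\{-\sqrt K(x-\epsilon)\}\big]\qquad\text{for every }x.$$

Take $\epsilon$ small and $x$ just below $u_\alpha$. Any valid interval that collapses to the common value when all runs agree then needs $R\ge\exp\{(1-o(1))u_\alpha^2K/2\}$ as $K\to\infty$. The next two methods avoid this cost under stability conditions.

### 4.2 Wald Intervals from Paired Runs

A *paired run* consists of two copies of Algorithm 1 with the same minibatches, but independent initializations and noise. The stacked gradient has norm at most $\sqrt2$, so the pair has the privacy accounting of one run with multiplier $\sigma/\sqrt2$.

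Given the data, the covariance of the two outputs is $s^2_{sam}$. This is the pick-freeze identity of Sobol' (1993). From $R$ independent pairs $(f_j,f_j')$ with overall average $\bar f$, form

$$\widehat C=\frac1R\sum_{j=1}^R(f_j-\bar f)(f_j'-\bar f),\qquad \mathrm{CI}^{pair}_\alpha=\bar f\pm u_\alpha\sqrt{K\max(\widehat C,0)} .$$

**Assumption 2 (Stable second moments).** There are constants $c_n>0$ such that $s_{sam}(\mathcal D)/c_n\overset p\to1$ and $(f-G)^2/c_n^2$ is uniformly integrable.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold, $\liminf K>0$, $\mu\to0$ and $R\to\infty$. If $\theta_n$ is a median of $G(\mathcal D)$, then*

$$\liminf_n\mathbb P(\theta_n\in\mathrm{CI}^{pair}_\alpha)\ge1-\alpha .$$

No normality is assumed, and $R$ may grow arbitrarily slowly even when $K\to\infty$. Here $\mu$ refers to one run. If $\sigma$ and the total budget are fixed, then $\mu^2=O(1/R)\to0$ automatically.

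### 4.3 Random Scaling from a Single Run

Let $x_t$ be a real function of $(y_0,\dots,y_t)$, such as a coordinate of $\theta^{(t)}$ or a prediction made with it. Put $f=T^{-1}\sum_tx_t$. The random scaling interval of Xia et al. (2025), adapted from Lee et al. (2022), is

$$\mathrm{CI}^{rs}_\alpha=f\pm c_\alpha\Big[q\sum_{t=1}^T\Big\{\frac1T\sum_{k\le t}(x_k-f)\Big\}^2\Big]^{1/2}.$$

Here $c_\alpha$ is the $1-\alpha$ quantile of $|Z|/Q$, where $Q^2=\int_0^1\{W(u)-uW(1)\}^2du$ and $W$ is a standard Wiener process independent of $Z$.

**Assumption 3 (Conditional functional CLT).** There are a function $\bar x(\mathcal D)$ and constants $s_n>0$ such that the conditional law given $\mathcal D$ of

$$S_n(u)=(Ts_n)^{-1}\sum_{t\le uT}\{x_t-\bar x(\mathcal D)\},\qquad u\in[0,1],$$

converges weakly, in probability, to the law of $W$. Moreover, $\mathbb ES_n(u)^2\to u$ for every $u$.

**Theorem 6.** *Suppose Assumptions 1 and 3 hold, $K\to\infty$ and $\mu=O(1)$. If $\theta_n$ is a median of $\bar x(\mathcal D)$, then*

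$$\liminf_n\mathbb P(\theta_n\in\mathrm{CI}^{rs}_\alpha)\ge1-\alpha .$$

Assumption 3 describes how the iterates fluctuate around their own center $\bar x(\mathcal D)$. It places no explicit condition on how that center depends on the data.

## 5 Example: Asymptotically Linear Estimators

We now determine what the new intervals cost in a regular problem. Let the records be i.i.d. from a fixed law, and suppose

$$f=\theta^*+\frac1{nK}\sum_iN_i\psi(z_i)+\frac{b_n\zeta}{\sqrt{nK}}+r_1(\mathcal D)+r_2.\tag{5.1}$$

Here $\psi$ is a fixed function with mean zero and variance $V\in(0,\infty)$, and $\zeta$ is a standard normal function of the privacy noise. We require $b_n\to b\in[0,\infty)$, $r_1=o_p(n^{-1/2})$ and $r_2=o_p\{(nK)^{-1/2}\}$.

Example 1 has this form with no remainder and $b_n^2=\sigma^2/m$. For fixed $K$, the linearization of the averaged iterate in Xia et al. (2025) is also of this type, with $V$ the sandwich variance. Write $\hat\theta=\theta^*+n^{-1}\sum_i\psi(z_i)$ for the leading term of the non-private full-sample estimator.

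**Proposition 2.** *Suppose (5.1) holds, $q\to0$ and $R\to\infty$.*

*(i) If $K\to K_0\in(0,\infty)$, the endpoints of $\mathrm{CI}^{per}_\alpha$ are $\hat\theta\pm u_\alpha\sqrt{(V+b^2)/n}+o_p(n^{-1/2})$.*

*(ii) If $\liminf K>0$ and $nK\,\mathbb Er_2^2\to0$, the endpoints of $\mathrm{CI}^{pair}_\alpha$ are $\hat\theta\pm u_\alpha\sqrt{V/n}+o_p(n^{-1/2})$.*

So the percentile interval matches the non-private Wald interval when $b=0$, as with large batches in Example 1. The paired interval matches it for every $b$, and covers $\theta^*$ with limiting probability exactly $1-\alpha$.

Pairing loses no first-order accuracy. Averaging the two copies halves $b_n^2$, just as using the multiplier $\sigma/\sqrt2$ in a single run does.

## 6 Conclusion and Discussion

In convex problems, the number of epochs converts the sampling variance of DP-SGD into its statistical variance. We have shown that, under sufficient privacy, the same conversion bounds the statistical fluctuations in every problem. Privacy noise thus supplies the regularity that inference otherwise obtains from convexity and smoothness.

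The results have three limits. The intervals cover the center of the algorithm's output, and do not account for its bias relative to a risk minimizer. They can be conservative, particularly the percentile interval when privacy noise dominates. Only the percentile interval is free of stability conditions, and it requires boundedly many epochs per run. Open questions include the exact constant in (2.3) for fixed $\mu>0$ and the analogue for noise that is correlated across steps.

# Supplementary Material

## A Proofs of Theorems

### A.1 Proof of Theorem 1

Fix $\mathcal D$. Until the last paragraph, all expectations are over the seed. Let $\mathcal Y_t$ be the $\sigma$-field generated by $y_0,\dots,y_t$, and put

$$\beta_{t,i}=\frac{\mathbb E(B_{t,i}\mid\mathcal Y_t)-q}{1-q},\qquad L_{t,i}=\prod_{k=1}^t(1-\beta_{k,i}),\qquad L_{0,i}=1.$$

The $\beta_{t,i}$ are bounded martingale differences.

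*Step 1: likelihood ratios.* Given $\mathcal Y_{t-1}$, let $P_0$ and $P_1$ be the laws of $y_t$ conditional on $B_{t,i}=0$ and on $B_{t,i}=1$. Put $P=(1-q)P_0+qP_1$. Under both sampling schemes, $P_0$ is the transition law of the run on $\mathcal D_{-i}$. Bayes' formula gives $dP_0/dP=1-\beta_{t,i}$. Hence $L_{T,i}$ is the likelihood ratio of the trajectory on $\mathcal D_{-i}$ relative to that on $\mathcal D$, and

$$\nabla_iG=\operatorname{Cov}(f,1-L_{T,i})=\operatorname{Cov}\Big(f,\sum_{t=1}^TL_{t-1,i}\beta_{t,i}\Big).\tag{A.1}$$

*Step 2: the bound from privacy.* The pair $(P_0,P_1)$ is a mixture of pairs

$$\big(N(u,\Delta^2\sigma^2\mathbf I),\ N(u+w,\Delta^2\sigma^2\mathbf I)\big),\qquad\|w\|\le\Delta.$$

For Poisson subsampling, this follows by conditioning on the other indicators. For SRSWOR, draw a batch from the other records and replace a uniformly chosen member by record $i$.

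Each such pair is the image of $(N(0,\sigma^2),N(1,\sigma^2))$ under the Markov kernel

$$x\mapsto N\big(u+xw,\ \sigma^2(\Delta^2\mathbf I-ww^\top)\big).$$

The divergence $\chi^2(P_0\,\|\,(1-q)P_0+qP_1)$ is jointly convex in $(P_0,P_1)$ and does not increase under Markov kernels. Therefore $\mathbb E(\beta_{t,i}^2\mid\mathcal Y_{t-1})\le\chi$, and

$$\mathbb EL_{t,i}=1,\qquad\mathbb EL_{t,i}^2\le(1+\chi)^t.\tag{A.2}$$

With (A.1) and Cauchy–Schwarz, this proves the bound on $\|\nabla G\|_\infty$.

*Step 3: the bound from sampling.* Under both schemes, the covariance matrix of $(B_{t,1},\dots,B_{t,n})$ has operator norm at most $q(1-q)n/(n-1)$. By Jensen's inequality, every bounded $\mathcal Y_{t-1}$-measurable vector $h$ satisfies

$$\mathbb E\Big\{\Big(\sum_ih_i\beta_{t,i}\Big)^2\,\Big|\,\mathcal Y_{t-1}\Big\}\le\frac{\operatorname{Var}(\sum_ih_iB_{t,i}\mid\mathcal Y_{t-1})}{(1-q)^2}\le\frac{K_+}T\|h\|^2.\tag{A.3}$$

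*Step 4: combining the bounds.* Fix a unit vector $a\in\mathbb R^n$, and apply (A.3) with $h_i=a_iL_{t-1,i}$. Orthogonality of martingale differences and (A.2) give

$$\mathbb E\Big(\sum_t\sum_ia_iL_{t-1,i}\beta_{t,i}\Big)^2\le\frac{K_+}T\sum_{t=1}^T(1+\chi)^{t-1}\le\kappa .$$

By (A.1), $|a^\top\nabla G|\le\sqrt\kappa\,s$. Taking instead $h_i=a_i(L_{t-1,i}-1)$ gives

$$\mathbb E\Big\{\sum_t\sum_ia_i(L_{t-1,i}-1)\beta_{t,i}\Big\}^2\le\frac{K_+}T\sum_{t=1}^T\{(1+\chi)^{t-1}-1\}\le\kappa-K_+ .$$

Given $\mathcal Y_t$, later releases are independent of the minibatch at step $t$. Hence

$$\sum_t\sum_ia_i\beta_{t,i}=\frac{\mathbb E(U_a\mid\mathcal Y_T)}{1-q},\qquad U_a=\sum_ia_i(N_i-K).$$

Since $f$ is $\mathcal Y_T$-measurable, (A.1) now yields

$$\Big|a^\top\nabla G-\frac{\operatorname{Cov}(f,U_a)}{1-q}\Big|\le\sqrt{\kappa-K_+}\;s.\tag{A.4}$$

The variable $U_a$ is a function of $B$, and $\operatorname{Var}U_a\le(1-q)^2K_+$. Thus $|\operatorname{Cov}(f,U_a)|\le(1-q)\sqrt{K_+}\,s_{sam}$. Maximizing over $a$ proves (2.2).

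Now let $\mathcal D$ be random. The Efron–Stein inequality states that $\operatorname{Var}G\le\sum_i\mathbb E(G-G_i)^2$ for independent records, whenever $G_i$ does not depend on $z_i$. Taking $G_i=G(\mathcal D_{-i})$ gives $V_{stat}\le\mathbb E\omega^2$. Together with Minkowski's inequality, this proves (2.3). ∎

### A.2 Lemmas

**Lemma A.1.** *Under Assumption 1, $\mu^2/K=\chi/q\to0$.*

*Proof.* Use $(\varrho-1)^2\le1+\varrho^2$ in (2.1), and change measure by $\varrho$:

$$\frac\chi q\le\frac q{1-q}+\mathbb E\Big[\varrho\min\Big\{1,\frac{q\varrho}{1-q}\Big\}\Big]=\frac q{1-q}+\mathbb E\min\Big\{1,\frac{q\,e^{Z/\sigma+1/(2\sigma^2)}}{1-q}\Big\}.$$

For some $\epsilon>0$, eventually $1/(2\sigma^2)\le(1-\epsilon)\log(1/q)$. The last ratio then tends to zero for each value of $Z$, and dominated convergence applies. ∎

Let $\mathcal I=\Phi'\circ\Phi^{-1}$ on $[0,1]$, with $\mathcal I(0)=\mathcal I(1)=0$. This function is concave and satisfies $\mathcal I\mathcal I''=-1$. The next lemma adapts the inequality and the tensorization argument of Bobkov (1997) to leave-one-out differences.

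**Lemma A.2.** *For each $\delta\in(0,1/2)$, there is a constant $C_\delta$ such that every function $F$ of datasets with values in $[\delta,1-\delta]$ satisfies*

$$\mathcal I(\mathbb EF)\le\mathbb E\,\mathcal I(F)+\mathbb E\big\{\|\nabla F\|\,(1+C_\delta\|\nabla F\|_\infty)\big\}.$$

*Proof.* Let $c$ and $c+x$ lie in $[\delta,1-\delta]$. The function

$$x\mapsto\{\mathcal I(c)+\mathcal I'(c)x\}^2-\mathcal I(c+x)^2$$

vanishes at $0$ together with its first derivative. Its second derivative there is $-2\mathcal I(c)\mathcal I''(c)=2$, and its third derivative is bounded in terms of $\delta$. So, for a suitable $C_\delta$ and $\Psi(x)=|x|+C_\delta x^2$,

$$\mathcal I(c)+\mathcal I'(c)x\le\{\mathcal I(c+x)^2+\Psi(x)^2\}^{1/2}.\tag{A.5}$$

We show by induction on $n$ that

$$\mathcal I(\mathbb EF)\le\mathbb E\Big\{\mathcal I(F)^2+\sum_{i=1}^n\Psi(F-F_i)^2\Big\}^{1/2}\tag{A.6}$$

whenever $F,F_1,\dots,F_n$ take values in $[\delta,1-\delta]$ and $F_i$ does not depend on $z_i$.

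For $n=1$, the function $F_1$ is a constant $c$. Concavity gives $\mathcal I(\mathbb EF)\le\mathbb E\{\mathcal I(c)+\mathcal I'(c)(F-c)\}$, and (A.5) finishes this case.

For general $n$, let $\mathbb E'$ average over $z_1,\dots,z_{n-1}$. The one-variable case gives

$$\mathcal I(\mathbb EF)\le\mathbb E\{\mathcal I(\mathbb E'F)^2+\Psi(\mathbb E'F-\mathbb E'F_n)^2\}^{1/2}.$$

Bound $\mathcal I(\mathbb E'F)$ by the induction hypothesis, with $z_n$ fixed. Since $\Psi$ is convex, $\Psi(\mathbb E'F-\mathbb E'F_n)\le\mathbb E'\Psi(F-F_n)$. Convexity of the Euclidean norm moves $\mathbb E'$ outside the square root and proves (A.6).

The lemma follows by taking $F_i=F(\mathcal D_{-i})$ and using the triangle inequality. ∎

Call $H:\mathbb R\to(0,1)$ a *test function* if it is smooth and $H'$ has compact support. We extend $H$ and $H'$ continuously to $\pm\infty$.

**Lemma A.3.** *Let $X_n$ be functions of datasets with values in $[-\infty,\infty]$. Suppose that, for every test function $H$, the functions $F_n=H(X_n)$ satisfy*

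$$\|\nabla F_n\|_\infty\overset p\to0,\qquad\mathbb E\big(\|\nabla F_n\|-\tau|H'(X_n)|\big)_+\to0.$$

*Then $X_n$ is dominated by $N(0,\tau^2)$.*

*Proof.* Let $X$ be a subsequential limit, with distribution function $\Lambda$. Since $\|\nabla F_n\|_\infty\le1$, Lemma A.2 and the hypotheses give

$$\mathcal I\{\mathbb EH(X)\}\le\mathbb E\,\mathcal I\{H(X)\}+\tau\,\mathbb E|H'(X)|.$$

Applying this to $\delta+(1-2\delta)H$ and letting $\delta\downarrow0$ extends it to functions with values in $[0,1]$.

Fix $x\in\mathbb R$ and $r,\epsilon>0$. Choose a smooth nonincreasing $H$ that equals $1$ to the left of $x$, equals $0$ to the right of $x+r$, and has $|H'|\le(1+\epsilon)/r$. Then

$$\mathcal I\{\mathbb EH(X)\}\le\{1+\tau(1+\epsilon)/r\}\,\{\Lambda(x+r)-\Lambda(x)\}.$$

As $r\downarrow0$, right-continuity gives $\mathbb EH(X)\to\Lambda(x)$. Letting also $\epsilon\downarrow0$, we get $\Lambda'(x)\ge\mathcal I\{\Lambda(x)\}/\tau$ wherever $\Lambda$ is differentiable.

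On the interval where $0<\Lambda<1$, the nondecreasing function $\Phi^{-1}\circ\Lambda$ therefore has derivative at least $1/\tau$ almost everywhere. Its increments are at least the integral of its derivative, which proves (3.1). The remaining cases, $\Lambda(x)=0$ or $\Lambda(x+r)=1$, are trivial. ∎

**Lemma A.4.** *Suppose $q\to0$ and $\liminf K>0$. Let $a=a_n$ be deterministic unit vectors with $\|a\|_\infty\to0$ and $\operatorname{Var}(U_a)/K\to v$. Then $U_a/\sqrt K\overset d\to N(0,v)$.*

*Proof.* The variable $U_a$ is the sum of the $T$ independent centered terms $U_{a,t}=\sum_ia_i(B_{t,i}-q)$. Under Poisson subsampling, $\mathbb EU_{a,t}^4\le q\|a\|_\infty^2+3q^2$.

Under SRSWOR, $U_{a,t}$ is the sum of $m$ values drawn without replacement from the numbers $a_i-n^{-1}\sum_ka_k$. The expectation of a continuous convex function of such a sum is at most its expectation under sampling with replacement (Hoeffding, 1963, Theorem 4). This gives $\mathbb EU_{a,t}^4\le4q\|a\|_\infty^2+3q^2$.

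In both cases, $K^{-2}\sum_t\mathbb EU_{a,t}^4\to0$. Lyapunov's theorem applies if $v>0$, and Chebyshev's inequality applies if $v=0$. ∎

### A.3 Proof of Theorem 2

Let $p(\mathcal D)=\mathbb P(A_n\mid\mathcal D)$. By Lemma A.1, $\mu\to0$, so $\kappa\to K_0$ and $\kappa-K_+\to0$. Theorem 1 with $f=\mathbf 1_{A_n}$ shows that $\|\nabla p\|$ is bounded and $\|\nabla p\|_\infty\to0$, uniformly over datasets. We claim that

$$\sup_{\mathcal D}\big\{\|\nabla p\|-\sqrt{K_0}\,\mathcal I(p)\big\}_+\to0.\tag{A.7}$$

Suppose the claim fails along a sequence of datasets. Along it, $\|\nabla p\|$ is bounded away from zero, so $a=\nabla p/\|\nabla p\|$ satisfies $\|a\|_\infty\to0$. Pass to a subsequence on which $p\to p_0$ and $\operatorname{Var}U_a\to v\le K_0$.

By (A.4), for every real $x$,

$$\|\nabla p\|=\mathbb E(\mathbf 1_{A_n}U_a)+o(1)\le xp+\mathbb E(U_a-x)_++o(1).$$

By Lemma A.4 and the bounded second moments, the right side tends to $xp_0+\mathbb E(\sqrt vZ-x)_+$. The infimum of this expression over $x$ is $\sqrt v\,\mathcal I(p_0)$. This is a contradiction, so (A.7) holds.

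Now let $H$ be a test function. The function $H\circ\Phi^{-1}$ is smooth on $[0,1]$ and constant near the endpoints. Its derivative at $p\in(0,1)$ is $H'(X_n)/\mathcal I(p)$. For $F_n=H(X_n)$, the mean value theorem and (A.7) give, uniformly over datasets,

$$\|\nabla F_n\|_\infty\to0,\qquad\|\nabla F_n\|\le\sqrt{K_0}\,|H'(X_n)|+o(1).$$

Lemma A.3 completes the proof. ∎

### A.4 Proof of Theorem 3

Put $X_n=(G-\theta_n)/v_n$. Since $\mu=O(1)$, Lemma A.1 gives $e^{\mu^2}-1=o(K)$. Theorem 1 then yields $\|\nabla X_n\|\le\omega/v_n$ and $\|\nabla X_n\|_\infty\overset p\to0$.

For a test function $H$, let

$$\epsilon_n=\min\{\sup|H''|\cdot\|\nabla X_n\|_\infty,\ \sup|H'|\}.$$

This variable is bounded and tends to zero in probability. By the mean value theorem,

$$\|\nabla H(X_n)\|\le\{|H'(X_n)|+\epsilon_n\}\frac{\omega}{v_n}\le|H'(X_n)|+\epsilon_n+2\sup|H'|\cdot\Big(\frac\omega{v_n}-1\Big)_+ .$$

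Also, $\|\nabla H(X_n)\|_\infty\le\sup|H'|\cdot\|\nabla X_n\|_\infty\overset p\to0$. Lemma A.3 applies with $\tau=1$. ∎

### A.5 Proof of Proposition 1

(i) Given the data, $\sqrt n(f-G)\overset d\to N(0,1/K_0)$ by Lemma A.4. Also, $\sqrt n\,G\overset d\to N(0,1)$. Hence $X_n=\sqrt{K_0n}\,G+o_p(1)\overset d\to N(0,K_0)$.

(ii) In Example 1, take $\sigma=1$, $q=1/n$ and $T=\lceil cn^2\rceil$. Then $K\sim cn$ and $\mu^2\to\mu_0^2=c(e-1)$. Write $nf=\sum_iz_i+E$. Uniformly over datasets, $E$ converges in law to $E_0\sim N(0,2/c)$ and has bounded fourth moments.

As the new output, take $nf$ rounded to the nearest point of $n+2\mathbb Z$. It equals $\sum_iz_i+[E]$, where $[E]$ is the even integer nearest to $E$. The conditional mean of $[E]$ is bounded, so $V_{stat}\sim n\sim K/c$. On the other hand,

$$V_{seed}\to\mathbb E\big([E_0]^2\big)\le4\,\mathbb E\big(E_0^2\,\mathbf 1\{|E_0|\ge1\}\big).$$

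The last quantity is $O(e^{-c/4})$ as $c\to\infty$. Since $4(e-1)<7$, the claim follows for large $c$.

(iii) Choose $b\in(0,1)$ and $\epsilon>0$ such that eventually $b^2/(2\sigma^2)\ge(1+\epsilon)\log(1/q)$. Let $d=\lceil n\log(1/q)\rceil$, let the records be uniform on the $2d$ signed coordinate vectors, and take $g_t(z)=z$. Define

$$f=\sum_{j=1}^d\Big(\mathbf 1\Big\{\max_{1\le t\le T}y_{t,j}>b\Big\}-\mathbf 1\Big\{\min_{1\le t\le T}y_{t,j}<-b\Big\}\Big).$$

Given $\mathcal D$, the $d$ summands are independent and bounded by one. In any given coordinate, some noise entry exceeds $b$ in absolute value with probability at most $2Tq^{1+\epsilon}=O(q^\epsilon)$. There are three kinds of coordinates.

- *No record.* These summands have mean zero and total variance $O(dq^\epsilon)=o(n)$.

- *Two or more records.* The expected number of such coordinates is at most $n^2/d=o(n)$. Given the positions of the records but not their signs, these summands are independent and symmetric. Their total is $o_p(\sqrt n)$.

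- *Exactly one record.* Let this be record $i$, with sign $\varepsilon_i$. The summand is $\varepsilon_iJ_i$, where the law of $J_i$ does not depend on the sign. Since $\sigma\to0$ and $b<1$, we have $\mathbb P(J_i\ne\mathbf 1\{N_i\ge1\})\to0$.

Write $\pi=1-e^{-K_0}$. It follows that, conditionally on $\mathcal D$ and in probability,

$$n^{-1/2}\Big(f-\pi\sum_i\varepsilon_i\Big)\overset d\to N\{0,\pi(1-\pi)\}.$$

For $A_n=\{f>0\}$, we obtain

$$X_n=\Big(\frac\pi{1-\pi}\Big)^{1/2}n^{-1/2}\sum_i\varepsilon_i+o_p(1)\overset d\to N(0,e^{K_0}-1).\qquad∎$$

### A.6 Proof of Theorem 4

Take $A_n=\{f<\theta_n\}$. If $M(\mathcal D)\ge\theta_n$, then $\mathbb P(A_n\mid\mathcal D)\le1/2$. Hence $\mathbb P(X_n\le0)\ge1/2$, and Theorem 2 gives (3.2) with $\tau=\sqrt{K_0}$.

The upper endpoint is below $\theta_n$ exactly when at least $R+1-j$ runs fall in $A_n$. By the conditional Chebyshev inequality, the fraction of runs in $A_n$ is $\Phi(X_n)+o_p(1)$. Also, $(R+1-j)/R\to\Phi(u_\alpha\sqrt{K_0})$. Thus, for every small $\epsilon>0$,

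$$\limsup_n\mathbb P(f_{(R+1-j)}<\theta_n)\le\limsup_n\mathbb P\{X_n\ge(u_\alpha-\epsilon)\sqrt{K_0}\}\le\Phi(\epsilon-u_\alpha).$$

Letting $\epsilon\downarrow0$ gives $\alpha/2$. The event $\{f>\theta_n\}$ handles the lower endpoint in the same way. ∎

### A.7 Proof of Theorem 5

By Assumption 2, $s^2/c_n^2$ is uniformly integrable, and hence so is $s_{sam}^2/c_n^2$. In particular, $s_{sam}/c_n\to1$ in $L^1$. Since $K_+/K\to1$ and $\kappa/K\to1$, Theorem 3 applies with $v_n=\sqrt K\,c_n$. Therefore

$$\limsup_n\mathbb P(|G-\theta_n|\ge xv_n)\le2\Phi(-x),\qquad x>0.\tag{A.8}$$

Let $Y_j=(f_j-G)(f_j'-G)/c_n^2$. The two copies in a pair are i.i.d. given the data and the minibatches. So, given $\mathcal D$, the $Y_j$ are i.i.d. with mean $s_{sam}^2/c_n^2$. They are uniformly integrable, and truncation at a level $h$ gives

$$\mathbb E\Big|\frac1R\sum_jY_j-\frac{s_{sam}^2}{c_n^2}\Big|\le\frac h{\sqrt R}+2\,\mathbb E\big(|Y_1|\mathbf 1\{|Y_1|>h\}\big).$$

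The left side thus tends to zero. Moreover, $\bar f-G=O_p(c_n/\sqrt R)$ and

$$\widehat C=\frac{c_n^2}R\sum_jY_j-(\bar f-G)^2.$$

We conclude that

$$\widehat C/c_n^2\overset p\to1,\qquad\bar f-G=o_p(v_n).\tag{A.9}$$

The theorem follows from (A.8) and (A.9). ∎

### A.8 Proof of Theorem 6

Let $C$ be a positive upper bound for $\mu^2$, and fix $u\in(0,1]$. Let $f_u$ be the average of the first $\lfloor uT\rfloor$ values of $x_t$, so that

$$f_u=\bar x(\mathcal D)+s_nS_n(u)\,T/\lfloor uT\rfloor .$$

This is the output of a shorter run, with $(1+o(1))uK$ epochs and squared privacy parameter at most $uC$.

The variables $S_n(u)^2$ converge in law and their means converge to the mean of the limit. They are therefore uniformly integrable. With the conditional weak convergence, this gives

$$\mathbb E(f_u\mid\mathcal D)=\bar x(\mathcal D)+o_p(s_n),\qquad u\operatorname{Var}(f_u\mid\mathcal D)/s_n^2\to1\ \text{ in }L^1 .$$

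Apply Theorem 3 to the shorter run, using the first term in the definition of $\omega$. Take

$$v_n=\tau_u\sqrt K\,s_n,\qquad\tau_u^2=\frac{e^{uC}-1}{uC}.$$

It follows that $Y_n=\{\bar x(\mathcal D)-\theta_n\}/(\sqrt K\,s_n)$ is dominated by $N(0,\tau_u^2)$. This sequence does not depend on $u$, and $\tau_u\to1$ as $u\downarrow0$. It is therefore dominated by $N(0,1)$. Since it has median zero, every subsequential limit $Y$ satisfies $\mathbb P(|Y|\ge x)\le2\Phi(-x)$ for $x>0$.

Because $Y_n$ is a function of $\mathcal D$, Assumption 3 gives $(Y_n,S_n)\overset d\to(Y,W)$ along that subsequence, with $Y$ and $W$ independent. Now

$$\frac{f-\theta_n}{\sqrt K\,s_n}=Y_n+\frac{S_n(1)}{\sqrt K}=Y_n+o_p(1).$$

The bracket in the definition of $\mathrm{CI}^{rs}_\alpha$ equals

$$Ks_n^2\cdot\frac1T\sum_{t=1}^T\{S_n(t/T)-(t/T)S_n(1)\}^2 ,$$

and the average in this display converges jointly with $Y_n$ to $Q^2$. The limiting probability of missing $\theta_n$ is thus at most

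$$\mathbb P(|Y|\ge c_\alpha Q)\le\mathbb P(|Z|\ge c_\alpha Q)=\alpha.\qquad∎$$

## B Theoretical Details of the Example in Section 5

*Proof of Proposition 2.* Let $\Gamma=(nK)^{-1/2}\sum_i(N_i-K)\psi(z_i)$. Then (5.1) reads

$$f=\hat\theta+r_1+(nK)^{-1/2}(\Gamma+b_n\zeta)+r_2.$$

Since $\psi$ has a finite second moment, $\max_i|\psi(z_i)|=o_p(\sqrt n)$. Under both sampling schemes, $\operatorname{Var}(\Gamma\mid\mathcal D)\overset p\to V$ and $\mathbb E\Gamma^2\to V$. Lemma A.4 shows that $\Gamma\overset d\to N(0,V)$ conditionally on $\mathcal D$, in probability. The variable $\zeta$ is independent of $(\Gamma,\mathcal D)$.

(i) Given $\mathcal D$, the law of $\sqrt n(f-\hat\theta)$ converges in probability to $N\{0,(V+b^2)/K_0\}$. Since $R\to\infty$, so does the empirical law of the $R$ runs. The quantiles of this limit at levels $\Phi(\pm u_\alpha\sqrt{K_0})$ are $\pm u_\alpha\sqrt{V+b^2}$, which gives the stated endpoints.

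(ii) Put $c_n^2=V/(nK)$. Convergence in law and of second moments makes $\Gamma^2$ uniformly integrable. As $r_2/c_n\to0$ in $L^2$, the sequence $(f-G)^2/c_n^2$ is uniformly integrable too. The triangle inequality for conditional standard deviations gives $s_{sam}/c_n\overset p\to1$.

Thus Assumption 2 holds. The derivation of (A.9) used only that assumption, $R\to\infty$ and $\liminf K>0$. It gives $K\widehat C=(1+o_p(1))V/n$ and $\bar f=G+o_p(n^{-1/2})$. Finally, $G=\hat\theta+r_1+\mathbb E(r_2\mid\mathcal D)=\hat\theta+o_p(n^{-1/2})$. ∎
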